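# The number of coordination rounds needed to solve nearly-separable quadratic optimization problems exactly

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of rounds that a decomposition method needs to solve a strictly convex, nearly-separable quadratic optimization problem (QP) exactly is determined for every fixed number $m$ of coupling constraints. For $N$ bounded scalar blocks with unit curvature, and arbitrary messages of $S$ words with $\log^2N\le S\le N$, it is $\Theta((\log N/\log S)^m)$. The worst case is over integer data of any length and any number of agents, and the constants depend on $m$. By contrast, linear problems with only sign constraints are known to need $O(m\ell)$ rounds with messages of about $N^{1/\ell}$ words. The lower bound extends to growing $m$ and rules out any exact method whose round count and message length are both polynomial in $m$ and $\log N$.

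**Keywords** Quadratic optimization · Dual decomposition · Finite termination · Communication complexity

**Mathematics Subject Classification** 49M27 · 68Q11 · 90C20 · 90C60

## 1 Introduction

We ask how much coordination is needed to find the exact solution of

$$\min_x\ \sum_{i=1}^N\left(\tfrac12x_i^TQ_ix_i+q_i^Tx_i\right)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i\le b,\quad x_i\in\mathcal X_i\ \text{ for all } i. \tag{1.1}$$

Here $b\in\mathbb R^m$, each $Q_i$ is positive definite, each $\mathcal X_i$ is a polyhedron, and the problem is assumed feasible. Given prices $\lambda$, let $x_i(\lambda)$ minimize $\frac12x_i^TQ_ix_i+(q_i+A_i^T\lambda)^Tx_i$ over $\mathcal X_i$. These responses solve (1.1) when

$$0\le F(\lambda)\perp\lambda\ge0,\qquad F(\lambda):=b-\sum_{i=1}^NA_ix_i(\lambda). \tag{1.2}$$

Curtis and Raghunathan [7] solve (1.2) by a semismooth Newton method, in which agents disclose only their responses and the sensitivities of those responses. They prove local superlinear convergence and observe small iteration counts. Since $F$ is piecewise affine, the response and sensitivity on the right piece determine an exact solution. One may therefore hope for an exact method whose round count is independent of the numerical data and grows mildly with $m$ and $N$.

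Existing guarantees are of two kinds.

- *Bounds that depend on the data.* Cutting-plane and interior-point methods have round counts that grow with the accuracy or the bit length; see [9,16]. The recent exact algorithm for separable QPs in [6] removes the dependence of the operation count on costs and right-hand sides, but not on the constraint matrix.
- *Combinatorial bounds.* Megiddo's multidimensional search [12], applied to separable QPs in [13], is independent of the data but exponential in $m$. For linear programs in $m$ variables with $N$ constraints, Chan and Chen [3] obtained $O(\ell^{m-1})$ passes with memory about $N^{1/\ell}$, for fixed $m$. Assadi, Karpov, and Zhang [1] reduced this to $O(m\ell)$ passes or rounds using Clarkson's algorithm [5].

By duality, the last bound covers the version of (1.1) with linear costs and $\mathcal X_i=\mathbb R_+$. We show that no such improvement exists for (1.1) itself. The closest earlier lower bounds that we know of are of order $\ell$, for selection [10,14] and planar linear programming [1,3].

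### 1.1 Coordination protocols

The blocks are divided among agents, each of whom knows only its own blocks. A coordinator knows $b$ and the problem sizes. In one *round*, the coordinator sends a message and every agent replies. Messages may have any content, computation is free, and shared randomness is allowed. A protocol *solves* a class of instances if, on each one, the coordinator outputs a solution of (1.2) with probability at least $2/3$.

A *box instance* is one of the form

$$\min_x\ \sum_{i=1}^N\left(\tfrac12x_i^2+q_ix_i\right)\quad\text{s.t.}\quad\sum_{i=1}^Na_ix_i\le b,\quad x\in[0,1]^N, \tag{1.3}$$

with integer data of at most $L$ bits each. A *word* is $L+\lceil\log N\rceil$ bits. Let $R_m(N,S)$ be the least number of rounds that suffices to solve feasible box instances with messages of $S$ words, for every $L$ and every number of agents.

### 1.2 Our approach

Our main result, Theorem 3.1, is a lower bound of

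$$\binom{m+\ell}{m}-2$$

rounds. It holds for messages of $B$ bits, on box instances with $T=\binom{m+\ell}{m}-1$ agents and $(2TB)^{O(\ell)}$ variables. Together with an algorithm, it gives

$$R_m(N,S)=\Theta\big((\log N/\log S)^m\big)$$

for fixed $m$ and $\log^2N\le S\le N$ (Theorem 4.2).

The hard instances encode pointer chasing [11,15]: each agent's optimal decision names that of the next agent. The difficulty is that one price vector in $\mathbb R^m$ must support all $T$ decisions, although $T$ can be exponential in $m$. We arrange this by correlating the agents' breakpoints along a self-similar family of directions. We then show that short messages cannot locate the correlated breakpoints ahead of the pointer. That argument uses standard rectangle and information estimates, as in [2,15].

The algorithm adapts the methods of [3,4,12,13]. Its role is to show that the lower bound is sharp.

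### 1.3 Notation

We write $[r]=\{1,\dots,r\}$ and $z_+=\max\{z,0\}$. The unit vectors are $e_k$, the all-ones vector is $\mathbf 1$, and $\log$ has base two. An affine function *crosses* a set if it takes both positive and negative values there.

### 1.4 Organization

Section 2 constructs the instances and Sect. 3 proves the lower bound. Section 4 gives the algorithm. Applications follow in Sect. 5 and concluding remarks in Sect. 6.

## 2 A family of hard QPs

Fix positive integers $m,\ell,B$, and put

$$T=\binom{m+\ell}{m}-1,\qquad r=1000\,T^6B.$$

Let $\eta$ be the largest power of two not exceeding $1/(1200rT^2)$, and set

$$\gamma=\eta(\eta/2)^\ell,\qquad\kappa=\gamma^T,\qquad\alpha=6rT\eta\le\frac1{200T}.$$

### 2.1 A tree of directions

Consider the integer sequences $(k_1,\dots,k_d)$ with $m\ge k_1\ge\dots\ge k_d\ge1$ and $0\le d\le\ell$. They form a tree in which the parent of a sequence is obtained by deleting its last term.

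Number them $0,1,\dots,T$ lexicographically, with each sequence preceding its extensions. The empty sequence has number $0$. The other $T$ nodes are the agents.

For an agent $j$, let $d(j)$ be its length and $\operatorname{par}(j)$ its parent. Let $\operatorname{anc}(j)$ be its set of ancestors, including $j$ and excluding $0$. Let $\operatorname{desc}(j)$ be its set of descendants, including $j$. The descendants of any node form an interval of integers beginning at that node.

**Lemma 2.1** *There are vectors $\varphi_j,u_j\in\mathbb R^m$, $j\in[T]$, such that the numbers $\sigma_{js}:=\varphi_j^Tu_s$ satisfy the following.*

(i) *If $s\in\operatorname{anc}(j)$, then $\kappa\le\sigma_{js}\le1$. If also $s<t\in\operatorname{anc}(j)$, then $\sigma_{jt}\le2\eta\sigma_{js}$.*

(ii) *If $t\in\operatorname{anc}(j)$ and $\operatorname{par}(t)<s<t$, then $|\sigma_{js}|\le2\eta\sigma_{jt}$.*

(iii) *If $s>j$, then $|\sigma_{js}|\le2\eta\sigma_{jj}$.*

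*The entries of $\varphi_j$ are multiples of $\eta^\ell$ in $[0,1]$, and $\varphi_j=e_k$ when $j$ is the sequence $(k)$.*

*Proof* Let $E_k=\eta I+(1-\eta)e_k\mathbf 1^T$. This matrix maps a probability vector $p$ to $\eta p+(1-\eta)e_k$. Its inverse is $\eta^{-1}(I-(1-\eta)e_k\mathbf 1^T)$, whose induced $1$-norm is at most $2/\eta$.

For $v=(k_1,\dots,k_d)$, put $M_v=E_{k_1}\cdots E_{k_d}$, with $M_v=I$ if $d=0$. For the agent $s=(v,k)$, define

$$\delta_s=\gamma^{\operatorname{par}(s)},\qquad\varphi_s=M_ve_k,\qquad u_s=\delta_sM_v^{-T}e_k .$$

The last sentence of the lemma is immediate.

We have $\sigma_{js}=\delta_se_k^TM_v^{-1}\varphi_j$, and $\varphi_j$ is a probability vector. Hence $|\sigma_{js}|\le(2/\eta)^\ell\delta_s$, and so

$$|\sigma_{js}|\le\eta\delta_t\quad\text{whenever }\operatorname{par}(s)>\operatorname{par}(t). \tag{2.1}$$

Suppose now that $j$ descends from $(v,k')$. Then $M_v^{-1}\varphi_j$ is a probability vector whose $k'$th entry is at least $1-\eta$. Because the sequences are nonincreasing, it is supported on $[k']$. Therefore

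$$\sigma_{js}\in[\delta_s/2,\delta_s]\ \text{ if }k=k',\qquad\sigma_{js}\in[0,\eta\delta_s]\ \text{ if }k<k',\qquad\sigma_{js}=0\ \text{ if }k>k'. \tag{2.2}$$

Part (i) follows from the first case of (2.2) and from (2.1).

In (ii), $s$ is a proper descendant of $\operatorname{par}(t)$. If it is an earlier sibling of $t$, then $\delta_s=\delta_t$ and the second case of (2.2) applies. Otherwise $\operatorname{par}(s)>\operatorname{par}(t)$ and (2.1) applies. Either way, $|\sigma_{js}|\le\eta\delta_t\le2\eta\sigma_{jt}$.

In (iii), if $\operatorname{par}(s)\ge j$, use (2.1) with $t=j$. Otherwise $\operatorname{par}(s)<j<s$, so $j$ descends from an earlier sibling of $s$, and $\sigma_{js}=0$. □

The three parts cover all pairs $(j,s)$. In particular, $|\sigma_{js}|\le1$ always.

### 2.2 Private tables

Agent $j$ holds a *table* $X_j$ with one entry for each *address* $w\in[r]^h$, $1\le h\le d(j)$. The entry contains an *offset* $\omega_j(w)\in[0,1)$. If $w$ has length $d(j)$, we call it *full*, and its entry also contains a *pointer* $p_j(w)\in[r]$.

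Initially, all offsets and pointers are independent and uniform. Set $i_1=1$. Independently draw uniform variables $Z_1,\dots,Z_T\in[0,1)$ and $i_2,\dots,i_{T+1}\in[r]$. Define

$$\theta_s=2i_s+Z_s\le3r,\qquad w^t=(i_s)_{s\in\operatorname{anc}(t)},\qquad\Delta_{jt}=\frac1{\sigma_{jt}}\sum_{\operatorname{par}(t)<s<t}\theta_s\sigma_{js}\quad(j\in\operatorname{desc}(t)).$$

By Lemma 2.1(ii), $|\Delta_{jt}|\le\alpha$. For $t=1,\dots,T$, perform the following step.

> **Planting step $t$.** For every $j\in\operatorname{desc}(t)$, overwrite $\omega_j(w^t)$ with $(Z_t+\Delta_{jt})\bmod1$. Also overwrite $p_t(w^t)$ with $i_{t+1}$.

The steps that write into a given table use addresses of different lengths, so no entry is overwritten twice. Let $\mathbb P_t$ be the joint law of all the variables and the tables when only steps $1,\dots,t$ are performed. The hard distribution is $\mathbb P_T$. Agents are not told which entries were overwritten.

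### 2.3 From tables to a QP

Let $s_1<\dots<s_d=j$ be the ancestors of $j$. For a full address $w$, put

$$c_j(w)=\sum_{h=1}^d\sigma_{js_h}\big(2w_h+\omega_j(w_1,\dots,w_h)\big).$$

We identify full addresses with their lexicographic ranks $1,\dots,r^d$.

Suppose that two full addresses first differ in position $h$. That position contributes at least $\sigma_{js_h}$ to the difference of their values. By Lemma 2.1(i) and $\ell\le T$, later positions contribute at most $\alpha\sigma_{js_h}$ in absolute value. Thus

$$c_j(k+1)-c_j(k)\ge(1-\alpha)\sigma_{jj}. \tag{2.3}$$

Let $\tau_{jk}$ be $c_j(k)-\sigma_{jj}/2$, rounded down to a multiple of $\kappa/16$.

For $j<T$, the parent of $j+1$ lies in $\operatorname{anc}(j)\cup\{0\}$. Given a full address $w$ of agent $j$, let $\nu_j(w)$ be the full address of agent $j+1$ formed by the first $d(j+1)-1$ letters of $w$ followed by $p_j(w)$. After planting,

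$$\nu_j(w^j)=w^{j+1}. \tag{2.4}$$

Set $\nu_j(0)=0$.

Let $\varepsilon$ be the largest power of two not exceeding $\kappa/(18Tr^{\ell+1})$, and let $\mu=\varepsilon^T\kappa/16$. Agent $j$ has variables $x_{jk}\in[0,1]$ for $k\in[r^{d(j)}]$, with costs $\frac\mu2x_{jk}^2+q_{jk}x_{jk}$. The data are

$$q_{jk}=\varepsilon^j\tau_{jk},\qquad a_{jk}=-\varepsilon^j\varphi_j+\varepsilon^{j+1}\big(\nu_j(k)-\nu_j(k-1)\big)\varphi_{j+1},\qquad b=-\varepsilon\varphi_1, \tag{2.5}$$

where the second term of $a_{jk}$ is omitted for $j=T$. Each agent computes its data from its own table.

Dividing the objective by $\mu$ and the constraints by $\varepsilon^T\eta^\ell$ gives a box instance with

$$N\le Tr^\ell,\qquad L=O\big(T^2\ell\log(2TB)\big). \tag{2.6}$$

This scaling does not change the primal solution, so we work with (2.5).

**Lemma 2.2** *With $\mathbb P_T$-probability at least $0.99$, the QP is feasible and its unique solution is*

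$$x^*_{jk}=1\ \text{ for }k\le w^j,\qquad x^*_{jk}=0\ \text{ for }k>w^j.$$

*Proof* With probability at least $1-2\alpha T\ge0.99$, every $Z_t$ lies in $[\alpha,1-\alpha)$. Assume this, so that reduction modulo one has no effect.

By (2.4), the resource use of $x^*$ telescopes:

$$\sum_{j,k}a_{jk}x^*_{jk}=-\sum_{j\le T}\varepsilon^jw^j\varphi_j+\sum_{j<T}\varepsilon^{j+1}w^{j+1}\varphi_{j+1}=b.$$

Put $\lambda^*=\sum_s\theta_su_s$. Grouping each $s\le j$ with the first ancestor of $j$ that is at least $s$ gives

$$\varphi_j^T\lambda^*=\sum_{t\in\operatorname{anc}(j)}\sigma_{jt}(2i_t+Z_t+\Delta_{jt})+\sum_{s>j}\theta_s\sigma_{js}.$$

The first sum is $c_j(w^j)$. By Lemma 2.1(iii),

$$|\varphi_j^T\lambda^*-c_j(w^j)|\le\alpha\sigma_{jj}. \tag{2.7}$$

Applying this to the agents of length one shows that $\lambda^*>0$.

By (2.3) and (2.7), the number $\tau_{jk}-\varphi_j^T\lambda^*$ is negative for $k\le w^j$ and positive for $k>w^j$. Its absolute value is at least

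$$\left(\tfrac12-\tfrac1{16}-2\alpha\right)\sigma_{jj}\ge\kappa/3.$$

Since $|\varphi_{j+1}^T\lambda^*|\le3rT$ for $j<T$, we also have

$$\left|\varepsilon^{-j}(q_{jk}+a_{jk}^T\lambda^*)-(\tau_{jk}-\varphi_j^T\lambda^*)\right|\le3\varepsilon Tr^{\ell+1}\le\kappa/6.$$

Hence $q_{jk}+a_{jk}^T\lambda^*$ is below $-\mu$ when $x^*_{jk}=1$, and positive when $x^*_{jk}=0$. So $(x^*,\lambda^*)$ satisfies the KKT conditions. Uniqueness follows from strict convexity. □

## 3 A lower bound for all protocols

We prove the bound in a more permissive model. In each round of a *board protocol*, agents $T,T-1,\dots,1$ in turn write $B$ bits on a public board. This model includes coordination protocols with replies of $B$ bits, even if the coordinator's messages are arbitrarily long. Indeed, those messages are determined by the board, the public data, and the shared randomness.

**Lemma 3.1** *Fix a deterministic board protocol whose inputs are the tables. Under $\mathbb P_T$, the joint law of $i_{T+1}$ and the first $T-1$ rounds is within total variation distance $0.1$ of a law under which $i_{T+1}$ is uniform and independent of those rounds.*

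*Proof* Let $\Pi_t$ be the transcript of the first $t-1$ rounds, and let

$$K_t=(Z_1,i_2,\dots,Z_t,i_{t+1}).$$

Let $\xi_t$ be the total variation distance between the laws of $(\Pi_t,K_t)$ under $\mathbb P_t$ and $\mathbb P_{t-1}$. Then $\xi_1=0$. Under $\mathbb P_{T-1}$, the tables are independent of $i_{T+1}$, so it suffices to prove $\xi_T\le0.1$.

We use two facts. First, a transcript $\pi$ occurs exactly when $X_j\in\mathcal R_j(\pi)$ for every $j$, where $\mathcal R_j(\pi)$ is the set of tables consistent with agent $j$'s messages in $\pi$. Second, under $\mathbb P_t$ and given $K_t$, the overwritten entries are fixed and all others are independent and uniform.

Fix $2\le t\le T$.

*Step 1: the effect of planting.* Work under $\mathbb P_{t-1}$, conditionally on $K_{t-1}$. Let $\pi$ be a value of $\Pi_t$ that has positive probability, and put $g_j=\Pr[X_j\in\mathcal R_j(\pi)]$. The probability of $\pi$ is $\prod_jg_j$.

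For $j\in\operatorname{desc}(t)$ and $i\in[r]$, let $Y_{ji}$ be the entry of $X_j$ whose address is $w^t$ with its last letter replaced by $i$. None of these entries has been overwritten. Define

$$f_{ji}(y)=\frac{\Pr[X_j\in\mathcal R_j(\pi)\mid Y_{ji}=y]}{g_j},\qquad v_{ji}=\int(1-f_{ji}(y))_+\,dy,$$

where $dy$ is the uniform probability measure. Thus $v_{ji}$ is the total variation distance from uniform of $Y_{ji}$ given $X_j\in\mathcal R_j(\pi)$.

Planting step $t$ writes a value $y_j$ into $Y_{ji_t}$. This multiplies the probability of $\pi$ by $\prod_{j\in\operatorname{desc}(t)}f_{ji_t}(y_j)$. As $(Z_t,i_{t+1})$ varies, the values $y_j$ are correlated, but each one is uniform. For nonnegative numbers $f_j$,

$$\Big(1-\prod_jf_j\Big)_+\le\min\Big\{1,\sum_j(1-f_j)_+\Big\}.$$

Under $\mathbb P_{t-1}$, the pair $(Z_t,i_{t+1})$ is independent of $(\Pi_t,K_{t-1})$. Averaging over it gives

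$$\xi_t\le\mathbb E_{t-1}\min\Big\{1,\sum_{j\in\operatorname{desc}(t)}v_{ji_t}\Big\}. \tag{3.1}$$

*Step 2: few entries are revealed.* Call $(\pi,K_{t-1})$ *good* if $g_j\ge2^{-T^2B}/r$ for all $j\in\operatorname{desc}(t)$. There are at most $2^{T^2B}$ transcripts, and each has probability at most $g_j$ for every $j$. So the probability of not being good is at most $T/r$.

Conditioning on $X_j\in\mathcal R_j(\pi)$ has relative entropy $\ln(1/g_j)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Pinsker's inequality therefore gives $2\sum_iv_{ji}^2\le\ln(1/g_j)$. For good pairs, Cauchy–Schwarz yields

$$\frac1r\sum_{i=1}^r\ \sum_{j\in\operatorname{desc}(t)}v_{ji}\le\beta:=T\sqrt{\frac{T^2B+\ln r}{2r}}. \tag{3.2}$$

*Step 3: the index $i_t$ is not known in time.* Steps $1,\dots,t-1$ use $i_t$ only as a pointer of agent $t-1$. Hence the law of $X_t,\dots,X_T$ under $\mathbb P_{t-1}$, given $K_{t-1}$, does not depend on $i_t$. Neither goodness nor the array $(v_{ji})$ depends on $i_t$. Both depend on $\Pi_t$ only through the messages up to that of agent $t$ in round $t-1$.

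For a value $\pi'$ of $\Pi_{t-1}$ and a value $K$ of $K_{t-1}$, consider the following experiment. Draw $X_t,\dots,X_T$ independently from their $\mathbb P_{t-1}$-laws given $K$, each conditioned on $X_j\in\mathcal R_j(\pi')$. Then let agents $T,\dots,t$ speak in round $t-1$. Define

$$\psi(\pi',K)=\mathbb E\Big[\mathbf 1_{\rm good}\min\Big\{1,\sum_{j\in\operatorname{desc}(t)}v_{ji_t}\Big\}\Big]\in[0,1].$$

Set $\psi=0$ if one of the conditioning events has probability zero.

By the two facts above, this experiment reproduces the conditional law of these messages under $\mathbb P_{t-1}$. So (3.1) and the definition of $\xi_{t-1}$ give

$$\xi_t\le\frac Tr+\mathbb E_{t-1}\psi(\Pi_{t-1},K_{t-1})\le\frac Tr+\xi_{t-1}+\mathbb E_{t-2}\psi(\Pi_{t-1},K_{t-1}).$$

The experiment does not depend on $i_t$. By (3.2), the average of $\psi$ over $i_t$, with its other arguments fixed, is at most $\beta$. Under $\mathbb P_{t-2}$, the index $i_t$ is uniform and independent of those other arguments. Consequently,

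$$\xi_t\le\xi_{t-1}+T/r+\beta.$$

Since $\ln r\le8T^2B$, summing over $t$ gives $\xi_T\le0.001+\sqrt{9/2000}<0.1$. □

We can now prove the main result.

**Theorem 3.1** *Let $m,\ell,B\ge1$ and $T=\binom{m+\ell}{m}-1$. There is a family of feasible box instances with $m$ coupling constraints, $T$ agents,*

$$N\le T(1000T^6B)^\ell,\qquad L=O\big(T^2\ell\log(2TB)\big),$$

*on which every randomized board protocol with $B$-bit messages needs at least $T-1$ rounds to succeed with probability $2/3$. This holds even if success only requires each agent to know its own part of the primal solution.*

*Proof* A solution of (1.2) tells each agent its part of $x^*$, so consider the weaker task. Suppose that $T-2$ rounds suffice.

Run the protocol on the instance of Sect. 2, stopping after $T-2$ rounds. By Lemma 2.2, with probability at least $0.99\cdot\frac23=0.66$, agent $T$ obtains $w^T=\sum_kx^*_{Tk}$. In one more round it announces the parity of $p_T(w^T)=i_{T+1}$.

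Fix the protocol's randomness so that the announcement remains correct with probability at least $0.66$. Since $r$ is even, Lemma 3.1 bounds this probability by $0.6$, a contradiction. □

The coupling constraints are tight at $x^*$, so the theorem also holds for coupling equalities.

## 4 An algorithm for solving strictly convex QPs

We now return to general blocks in (1.1) and fix $m$.

Let $G$ be the negative of the dual function. It is convex, continuously differentiable, and piecewise quadratic, with $\nabla G=F$. The solutions of (1.2) are its minimizers on $\mathbb R^m_+$. Weak duality bounds $G$ below there. A quadratic that is bounded below on a nonempty polyhedron attains its minimum [8], so $G$ has a minimizer on every nonempty polyhedron $D\subseteq\mathbb R^m_+$.

Each block has a finite list of affine *switching functions*, such that $x_i(\cdot)$ is affine on every convex set that none of them crosses. For (1.3), take $q_i+a_i^T\lambda$ and $1+q_i+a_i^T\lambda$.

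If $\mathcal X_i$ has $p$ inequalities, then $p2^p$ functions suffice. Indeed, each linearly independent active set gives an affine formula for $x_i(\cdot)$, valid on a region described by $p$ inequalities, and these regions cover $\mathbb R^m$. An uncrossed convex set lies in any region that contains one of its relative interior points.

Let $P\ge2$ bound the total number of switching functions.

### 4.1 Locating the solution

The first lemma is the usual side test of multidimensional search [12].

**Lemma 4.1** *Suppose that $h$ crosses $D$ and that $\bar\lambda$ minimizes $G$ on $D\cap\{h=0\}$. Let*

$$E=\{\lambda\in D:F(\bar\lambda)^T(\lambda-\bar\lambda)<0\}.$$

*If $E$ is empty, then $\bar\lambda$ minimizes $G$ on $D$. Otherwise, $E$ contains all minimizers on $D$, and $h$ has constant nonzero sign on $E$.*

*Proof* The first claim is the optimality condition. If $E\ne\emptyset$, then every minimizer has value below $G(\bar\lambda)$, and so lies in $E$ by convexity. The convex set $E$ misses $\{h=0\}$ by the optimality of $\bar\lambda$ there. □

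The second lemma is a version of Clarkson's sampling argument [4]. Identify affine functions with vectors in $\mathbb R^{m+1}$ acting on $(\lambda,1)$.

Given a list $\mathcal S$ of $\rho^2$ such vectors, append the $m+1$ unit vectors to obtain $\mathcal S^+$. Let $\mathcal V$ consist of the cofactor normals, with both signs, of all linearly independent $m$-subsets of $\mathcal S^+$. Let $\mathcal H(\mathcal S)$ consist of the cofactor normals of all linearly independent $m$-subsets of $\mathcal V$. With $V=2(\rho^2+m+1)^m$, we have $|\mathcal V|\le V$ and $|\mathcal H(\mathcal S)|\le V^m$.

**Lemma 4.2** *Let $\mathcal S$ consist of $\rho^2$ independent uniform draws from a list $H$ of nonzero affine functions. Except with probability $V^{m+1}e^{m(m+1)-\rho}$, every nonempty convex set $D$ crossed by no member of $\mathcal H(\mathcal S)$ is crossed by at most $|H|/\rho$ members of $H$.*

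*Proof* The set $D\times\{1\}$ lies in the closure of an open chamber $C$ of the arrangement $\mathcal H(\mathcal S)$. Take $z\in C$. It lies in a closed chamber of $\mathcal S^+$, which is a pointed cone generated by members of $\mathcal V$.

By Carathéodory's theorem, $z$ is a positive combination of linearly independent generators. There are $m+1$ of them: otherwise, since $\mathcal V$ contains the unit vectors, $z$ would lie on a hyperplane of $\mathcal H(\mathcal S)$. The facets of the cone they generate lie on hyperplanes of $\mathcal H(\mathcal S)$, so this cone contains the closure of $C$. No member of $\mathcal S$ crosses it.

Such a cone has one of at most $V^{m+1}$ descriptions, each involving at most $m(m+1)$ sample positions. Fix a description and condition on those positions. If more than $|H|/\rho$ members of $H$ cross the cone, then the other samples miss them all with probability at most $e^{m(m+1)-\rho}$. A union bound completes the proof. □

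### 4.2 Nested search algorithm

**Algorithm 1:** Solve$(D,k)$, which returns a minimizer $\lambda$ of $G$ on $D$ together with $F(\lambda)$.

1. Send $D$. Each agent reports how many of its switching functions cross $D$. If none does, it sends the sum of its affine maps $A_ix_i(\cdot)$ on $D$. Otherwise, it sends $\rho^2$ independent uniform samples of its crossing functions.
2. If the total count is at least $\rho^k$, abort the whole computation.
3. If the total count is zero, then $G$ is a quadratic on $D$, known up to a constant. Minimize it and return.
4. Form a uniform sample $\mathcal S$ of $\rho^2$ crossing functions, choosing agents in proportion to their counts.
5. Concurrently call Solve$(D\cap\{h=0\},k)$ for every $h\in\mathcal H(\mathcal S)$ that crosses $D$.
6. Apply Lemma 4.1 to each result. If one is optimal on $D$, return it. Otherwise, intersect $D$ with the closed halfspaces containing the minimizers to obtain $D'$, and return Solve$(D',k-1)$.

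**Theorem 4.1** *For each fixed $m$ there are $c,S_0>0$ with the following property. Suppose that $S\ge\max\{S_0,(\log P)^{3/2}\}$, and put $\rho=\lfloor S^c\rfloor$ and $k=\lceil\log(P+1)/\log\rho\rceil$. Then Solve$(\mathbb R^m_+,k)$ solves (1.2) with probability at least $2/3$, in fewer than $2\binom{m+k}{m}$ rounds, with messages of at most $S$ numbers. For box instances, each number occupies $O(1)$ words.*

*Proof* By Lemma 4.1 and induction, any returned point is correct.

The calls in Step 5 lower the dimension of $D$, and no function crosses a point. The number of rounds in dimension at most $d$ therefore satisfies

$$R(d,k)\le1+R(d-1,k)+R(d,k-1),\qquad R(0,k)=R(d,0)=1.$$

This gives $R(m,k)\le2\binom{m+k}{m}-1$.

At most $V^{m^2}$ calls communicate in any round, and each polyhedron has at most $2m+kV^m$ constraints. Messages thus have $k\rho^{O(1)}$ numbers. Since $k=O(S^{2/3})$, this is at most $S$ for small $c$ and large $S_0$.

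There are at most $((k+1)(V^m+1))^{m+1}=S^{O(1)}$ calls. An abort requires the conclusion of Lemma 4.2 to fail in one of them. This has probability at most $S^{O(1)}e^{-\rho}\le1/3$ for large $S_0$.

For box instances, every transmitted number is a count, a sum of $O(N)$ products of at most two inputs, or a polynomial of bounded size and degree in the inputs. Each has $O(L+\log N)$ bits. □

**Theorem 4.2** *Fix $m\ge1$. For all sufficiently large $N$ and all $S$ with $\log^2N\le S\le N$,*

$$R_m(N,S)=\Theta\big((\log N/\log S)^m\big),$$

*with constants depending only on $m$.*

*Proof* For the upper bound, apply Theorem 4.1 with $P=2N$ and with $S$ divided by a suitable constant.

For the lower bound, put

$$\ell=\left\lfloor\frac{\log N}{(9m+5)\log S}\right\rfloor,\qquad B=S^{2m+4}.$$

One round is always necessary, so we may assume that $\ell$ exceeds any given constant.

In Theorem 3.1 we have $T\le(\ell+1)^m\le S^m$, so the instances have at most $S^{(9m+5)\ell}\le N$ variables. Pad them to $N$ variables with zero columns. By (2.6), $S$ words fit in $B$ bits. Hence $R_m(N,S)\ge\ell^m/m!-2$. □

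## 5 Applications

### 5.1 Methods based on responses and sensitivities

On a box instance, an agent can describe a quadratic piece of its dual function in $O(m^2)$ words, whatever the precision of the queried price. Every evaluation of $F$ and its sensitivity is thus one round of a board protocol.

Take $S=\lceil\log^2N\rceil$ in the last proof. For fixed $m$, any method based on such evaluations needs $\Omega((\log N/\log\log N)^m)$ of them, in the worst case, to output a price with the optimal active set. This includes the semismooth Newton method of [7] with either globalization. There is no conflict with the local theory of [7], whose constraint qualification fails on our instances.

### 5.2 Many coupling constraints

**Corollary 5.1** *The following hold for feasible box instances and all sufficiently large $m$.*

(i) *For any fixed positive integers $a,K$, protocols with messages of $m^a$ words need more than $m^K$ rounds, even when $N$ and $L$ are bounded by a suitable polynomial in $m$.*

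(ii) *Protocols with messages of $2^m$ words need at least $2^m$ rounds, even when $N=2^{O(m^2)}$.*

*In particular, no exact protocol has both its round count and its message length in words polynomial in $m$ and $\log N$.*

*Proof* Apply Theorem 3.1 with $\ell=K+1$ and $B=m^{a+2K+3}$ for (i), and with $\ell=m$ and $B=2^{6m}$ for (ii). In each case, (2.6) shows that the stated number of words fits in $B$ bits. □

### 5.3 Regression on a data stream

An algorithm that reads the data of agents $T,\dots,1$ in order, using $B$ bits of memory, gives a board protocol with one round per pass. So Theorem 3.1 also bounds passes. The next result extends the lower bound for the median [10,14] to several parameters.

**Corollary 5.2** *Fix $m$, and let $\log^2N\le S\le N$. Exact least-absolute-deviations regression with $m$ parameters and $N$ integer observations requires $\Omega((\log N/\log S)^m)$ passes in the worst case, for algorithms with $S$ words of memory and success probability $2/3$.*

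*Proof* Use the data (2.5), with parameters as in Theorem 4.2 for $\lfloor N/3\rfloor$ variables. Consider

$$\Phi(\lambda)=\sum_{j,k}|q_{jk}+a_{jk}^T\lambda|+\sum_j\Big|M-\sum_ka_{jk}^T\lambda\Big|+|M+2b^T\lambda|.$$

Here $M$ is a fixed integer of size $r^{O(\ell)}$, chosen so that the last $T+1$ arguments are positive at $\lambda^*$. Each term is known to one agent, and a common scaling makes the data integral.

On the event of Lemma 2.2, use $|z|\ge(1-2x^*_{jk})z$ in the first sum and $|z|\ge z$ elsewhere. Because $\sum a_{jk}x^*_{jk}=b$, the resulting lower bound is independent of $\lambda$. It is attained at $\lambda^*$.

Every minimizer therefore satisfies $\tau_{Tk}\le\varphi_T^T\lambda$ for $k\le w^T$, and the reverse inequality for $k>w^T$. The thresholds are strictly increasing, so this leaves at most two candidates for $w^T$.

If $T-2$ passes sufficed, agent $T$ could announce both candidates' pointers in round $T-1$, since $B\ge2\lceil\log r\rceil$. They would include $i_{T+1}$ with probability at least $0.66$. Lemma 3.1 bounds this probability by $2/r+0.1$, a contradiction. □

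## 6 Conclusion

For a fixed number of coupling constraints, nested multidimensional search is optimal in rounds on box instances, up to a factor depending on $m$. Sensitivities, randomization, and other uses of short messages cannot lower the exponent $m$.

The hard instances use many agents and widely separated scales, so they do not contradict the good behavior reported in [7]. When $m$ grows with $N$, we have proved a superpolynomial lower bound but no matching upper bound.
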